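# Identifiability of planar reciprocal networks with partial node measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dynamical network has a known topology and a known excitation at every node, its generic identifiability is decided by vertex-disjoint paths, provided that its transfer functions are unrelated. Many physical networks are instead reciprocal: a link has the same transfer function in both directions. We give a necessary and sufficient graph condition for the generic identifiability of fully excited planar reciprocal networks with known topology and unknown node and link dynamics of unrestricted order. The set of measured nodes is arbitrary, and the graph need only be connected. Every ambiguity comes from unmeasured subnetworks attached at no more than three nodes. The network is identifiable exactly when these subnetworks can divide the nonadjacent pairs of their attachment nodes so that each passes a counting test. The condition can be checked in polynomial time, and it remains necessary without planarity. Minimizing the number of measured nodes is NP-hard for planar networks and polynomial for triangulations.

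*Index Terms:* System identification, network analysis, reciprocal networks, graph rigidity.

## I. Introduction

This paper is about networks in which every link acts in both directions through the same transfer function. Such networks are called *reciprocal*. RLC circuits, mass–spring–damper structures and heat conduction networks are of this kind. We ask which nodes must be measured in order to recover all their transfer functions.

For networks with unrelated transfer functions, Hendrickx, Gevers and Bazanella [1] answered this question when the topology is known and every node is excited. Such a network is generically identifiable exactly when the out-neighbors of each node have vertex-disjoint paths to the measured nodes. Later work has treated identifiability for all parameter values [2], partial excitation [3] and the allocation of signals [4].

The analysis in [1] separates into one linear system per node. Reciprocity couples these systems, and identifiability becomes a property of whole subnetworks. This raises three questions.

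1. Which subnetworks can create an ambiguity?
2. Is there a necessary and sufficient graph condition for an arbitrary set of measured nodes?
3. Can it be tested efficiently, and can a smallest set of measured nodes be found?

Existing conditions for undirected networks rely on first-order dynamics [5] or on polynomial models [6]. Rin, Shames, Petersen and Ratnam [7] related admittance estimation to the rigidity matrix, assuming generic node voltages. That assumption is not available here. The responses of a sparse network form a rubber band embedding in the sense of Linial, Lovász and Wigderson [8], which is usually in special position.

Connelly, Gortler and Theran [9] studied the stresses of such configurations and related them to generic global rigidity. Through that relation, the cases of our results with three or four measured nodes and the largest possible number of links correspond to theorems of Berg and Jordán [10] and of Jordán and Tanigawa [11]. Those theorems do not cover sparser networks or general sets of measured nodes.

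Our main result, Theorem VI.1, is a necessary and sufficient condition for all connected planar networks and all sets of measured nodes. As in [1], the topology is known, every node is excited and the orders are unrestricted. The node dynamics are unknown as well. The condition is necessary for every graph, and it is also sufficient for nonplanar graphs that become planar after two explicit reductions.

Section II states the problem and Section III gives examples. Section IV contains the algebraic tools and a counting condition. In Section V we show that any planar set of unknown links is identifiable when each unmeasured node has four disjoint paths to the measurements. Section VI proves the main result, and Section VII treats complexity. One longer proof is placed in the Appendix.

## II. Statement of the problem

Let $H=(V,E)$ be a simple connected undirected graph with $L$ nodes. The network is

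$$w(t)=G(q)w(t)+r(t)+\nu(t),\qquad y(t)=Cw(t),\tag{1}$$

where $r$ is a known excitation, $\nu$ is noise, and $C$ selects a nonempty set $\mathcal C$ of $p$ measured nodes. We write $T=(I-G)^{-1}$.

**Standing assumptions.**

- $H$ is known, $G=G^T$, and $G_{ij}=0$ for distinct nonadjacent nodes $i,j$.
- The *modules* $G_{ij}$, $ij\in E$, and $G_{ii}$, $i\in V$, are unknown proper rational functions, with no known bound on their orders. The matrix $T$ is proper and stable.
- The excitation is rich enough to determine $CT$.

The diagonal modules describe node dynamics, such as shunt admittances.

**Definition 1.** As in [1], parametrize each module by a gain and by numerator and denominator coefficients, with any fixed order and delay. The network is *generically identifiable* if, for every such parametrization and almost all admissible parameter values, no other matrix satisfying the standing assumptions gives the same $CT$. Generic identifiability of one module is defined in the same way.

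Since $T$ is symmetric, all results also apply when every node is measured and only $\mathcal C$ is excited.

## III. Motivating examples

**Example 1.** Join two hubs to all nodes of a cycle of length $k\ge4$. With unrelated transfer functions, at least $k$ nodes must be measured [1]. With reciprocity, Theorem V.1 will show that any four suffice.

**Example 2.** Let an unmeasured set $U$ be attached only to the nodes of a triangle. Multiply by $1+\varepsilon$ every entry of $I-G$ that has an index in $U$. After elimination of $U$, this changes only the block of the triangle, where the change can be cancelled. No measurement outside $U$ removes this ambiguity.

**Example 3.** An *octahedral piece* on $a,b,c$ is an unmeasured triangle $a',b',c'$ together with the links $a'b,a'c,b'a,b'c,c'a,c'b$. It will turn out to be identifiable from $a,b,c$. Now take one piece on $a,b,c$ and another on $a,b,d$, and measure $a,b,c,d$. There are 28 unknown modules and 34 distinct entries in $CT$, yet Theorem VI.1 will show that the network is not identifiable. Each piece can imitate a link between $a$ and $b$, and the two imitations can cancel.

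Unmeasured subnetworks thus compete for pairs of nodes, including pairs that carry no link.

## IV. Basic results

**Notations and definitions.** Auxiliary networks appearing in proofs need not be connected.

- A node or a set of nodes is *hidden* if it is disjoint from $\mathcal C$.
- $N(U)$ is the set of nodes outside $U$ adjacent to $U$. We write $N_F(U)$ when only the edges in $F$ are used.
- $\ell(S)$ is the largest number of vertex-disjoint paths from $S$ to $\mathcal C$, trivial paths included. The set $S$ is *linked* if $\ell(S)=|S|$.
- A network is *$k$-anchored* if every nonempty hidden set has at least $k$ neighbors. By Menger's theorem, this means that every hidden node has $k$ paths to $\mathcal C$ sharing only that node.
- $\beta(S)$ is the number of edges within $S$ plus the number of hidden components of $H-S$.
- For $F\subseteq E$, $\mathbb S(F)$ is the space of complex symmetric matrices with arbitrary diagonal and off-diagonal support in $F$.
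- For invertible $A\in\mathbb S(E)$, put $X=A^{-1}C^T$, with rows $X_S$ indexed by $S$. *Generic* means outside a proper algebraic subset.
- A *stress on $F$* is a matrix $\Delta\in\mathbb S(F)$ with $\Delta X=0$. The set $F$ is *free* if zero is the only stress on $F$ for some $A$, and hence for generic $A$.

**Lemma IV.1.** The network is generically identifiable if and only if $E$ is free. A module $G_{ij}$ is generically identifiable if and only if, for generic $A$, every stress on $E$ has $\Delta_{ij}=0$. If the link modules outside $F$ are known, the same holds with $F$ in place of $E$.

**Proof.** The matrix $G+\Delta$ gives the same $CT$ as $G$ exactly when $\Delta X=0$, with $A=I-G(z)$. Whether this linear system forces $\Delta=0$, or $\Delta_{ij}=0$, depends only on which of its minors vanish. These minors are rational functions of $A$. One that is not identically zero stays nonzero at $I-G(z)$ for almost all parameters, because at a fixed real $z$ the gains move the entries independently. Finally, a rational solution $\Delta$ has a nonzero multiple that is a polynomial in $z^{-1}$ with arbitrarily small coefficients. Adding this multiple to $G$ preserves the standing assumptions. ∎

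**Lemma IV.2** (cf. [1], [8]). For generic $A$, $\operatorname{rank}X_S=\ell(S)$. In a $k$-anchored network, every set of at most $k$ nodes is linked.

**Proof.** After scaling the diagonal of $A$ to one, the upper bound is Proposition V.1 of [1], which gives this rank for unrelated entries. Equality holds at $A=I-\varepsilon B$, where $B$ is the adjacency matrix of $\ell(S)$ disjoint paths. If $S$ is not linked, fewer than $|S|$ nodes separate it from $\mathcal C$. They cut off a nonempty hidden set with fewer than $|S|$ neighbors. ∎

We next describe the elimination (Kron reduction) of a connected hidden set $U$. Put $S=N(U)$ and

$$R=-A_{UU}^{-1}A_{US},\qquad \sigma_U=A_{SU}R.$$

Let $A'$ be the restriction of $A$ to $V\setminus U$, with $\sigma_U$ added on the block $S$, and let $X'=(A')^{-1}C^T$. For any matrix $\Delta$, let $\Delta^U$ retain only the entries with at least one index in $U$. Define

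$$\Sigma_U=\{\Delta^U:\ \Delta\in\mathbb S(F),\ \Delta_{UU}R+\Delta_{US}=0\}.$$

The *load* of an element of $\Sigma_U$ is the symmetric matrix $\lambda(\Delta^U)=\Delta_{SU}R=-R^T\Delta_{UU}R$ on $S$.

**Lemma IV.3.**

1. $X_U=RX_S$, and the other rows of $X$ form $X'$.
2. If $X_S$ has independent rows, then $\Delta\in\mathbb S(F)$ is a stress if and only if $\Delta^U\in\Sigma_U$ and $(\Delta-\Delta^U+\lambda(\Delta^U))X'=0$.
3. Replacing $A_{US}$ by $A_{US}D$, with $D$ diagonal and invertible, replaces $\sigma_U$ by $D\sigma_UD$ and each load $\lambda$ by $D\lambda D$.
4. For generic $A$, all entries of $\sigma_U$ are nonzero. If $|S|\le3$, then $A'$ is generic for the graph in which $U$ is replaced by a clique on $S$.

Several disjoint, pairwise nonadjacent sets can be eliminated together by adding their contributions.

**Proof.** Items 1–3 follow by block multiplication. Since $U$ is connected, the entries of $\sigma_U$ are nonzero at $A=I-\varepsilon B$, with $B$ the adjacency matrix of $H$. For $|S|\le3$, the products $D_{ss}D_{tt}$ over the pairs in $S$ take arbitrary nonzero values. This gives item 4. ∎

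The next lemma adapts Whiteley's vertex splitting argument [12]; see [11], [13] for its role in global rigidity. When an edge is contracted, parallel edges are merged, and the new node is measured if either end was.

**Lemma IV.4.** Let $uv\in F\subseteq E$. Suppose that $F/uv$ is free in $H/uv$, and that the set $Y$ consisting of $u$, $v$ and their common neighbors in $F$ is linked in $H$. Then $F$ is free in $H$.

**Proof.** Take $A$ generic, and put $\delta=e_u-e_v$, $\gamma=\delta^TA^{-1}\delta\neq0$ and $\phi=X^T\delta\ne0$. The matrix $A+t\delta\delta^T$ gives

$$X_t=X-\frac{t}{1+t\gamma}A^{-1}\delta\phi^T,\qquad \delta^TX_t=\frac{\phi^T}{1+t\gamma}.$$

It therefore suffices to show that $(\Delta,\alpha)\mapsto\Delta X_t+\alpha\delta\phi^T$ is injective on $\mathbb S(F-uv)\times\mathbb C$ in the limit $t\to\infty$.

Let $P$ be the matrix that copies the coordinate of the new node to $u$ and $v$. Then $X_\infty=P\bar X$, where $\bar X=(P^TAP)^{-1}P^TC^T$, and $P^TAP$ is generic for $H/uv$.

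Suppose that $\Delta X_\infty+\alpha\delta\phi^T=0$. Multiplication by $P^T$ shows that $P^T\Delta P$ is a stress on $F/uv$, so it is zero. Hence $\Delta=\delta y^T+y\delta^T$ with $y$ supported on $Y$. The equation now reads $X^T(y+c\delta)=0$ for some scalar $c$. As $X_Y$ has independent rows, $y$ is a multiple of $\delta$. Since $\Delta_{uv}=0$, we get $\Delta=0$ and then $\alpha=0$. ∎

**Theorem IV.1.** A generically identifiable network satisfies the *count*

$$\beta(S)\le(\ell(S)-1)|S|-\binom{\ell(S)}2\quad\text{for all nonempty }S\subseteq V.\tag{2}$$

If $p\le3$, the count is also sufficient.

**Proof.** Take $A$ generic. Consider the space spanned by the matrices of $\mathbb S(E)$ supported on $S\times S$ and by the matrices $A^U$, where $U$ runs over the hidden components of $H-S$. It has dimension $|S|+\beta(S)$.

For $\Delta$ in this space, $\Delta X$ vanishes outside $S$. Its remaining block $Q$ has its rows in the row space of $X_S$, and $X_S^TQ=X^T\Delta X$ is symmetric. Such matrices $Q$ form a space of dimension $\ell(S)|S|-\binom{\ell(S)}2$. Injectivity of $\Delta\mapsto\Delta X$ gives (2). Sufficiency for $p\le3$ is proved in the Appendix. ∎

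## V. Path-based results

In this section the network is 4-anchored. Only the set of unknown links has to be planar, and the measured nodes may lie anywhere.

**Theorem V.1.** In a 4-anchored network, every planar set of edges $F\subseteq E$ is free.

If $H$ is complete and $p=4$, the configuration $X$ is generic up to column operations, and this is Gluck's theorem that generic planar frameworks in three-dimensional space carry no stress [14]. In general, a contraction can destroy the anchoring. The proof therefore has to control the hidden sets that lose a neighbor.

### A. Choice of an edge

Call an edge $uv$ of a graph $F$ *bad* if, for some set $J\supseteq\{u,v\}$ with $|J|\le3$, two components of $F-J$ are each adjacent to both $u$ and $v$. Otherwise call it *good*. The next argument is a variant of Thomassen's proof that contractible edges exist [15].

**Lemma V.1.** If $F$ has minimum degree at least four, its good edges cover at least five nodes.

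**Proof.** We may assume that some edge is bad. Call a nonempty set $D$ *small* if $N_F(D)$ has at most two nodes, or has three nodes of which two are adjacent. A bad edge gives two disjoint nonadjacent small sets. Choose an inclusion-minimal small set inside each, and let $D$ be either one.

The degree bound gives $|D|\ge2$. If $|N_F(D)|\le2$, remove a node from $D$, taking it adjacent to $N_F(D)$ when that set is nonempty. What remains is small, a contradiction. Thus $N_F(D)=\{s,t,x\}$ with $st\in F$. The node $x$ has at least two neighbors in $D$, since removing a unique one would again leave a small set.

Every edge $xy$ with $y\in D$ is good. Otherwise one of the two components witnessing that it is bad avoids the adjacent nodes $s,t$. This component contains a neighbor of $y$ and avoids $N_F(D)$, so it is a small subset of $D-y$.

The two minimal sets supply four distinct nodes $y$, and either node $x$ is a fifth. ∎

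### B. Proof of Theorem V.1

Take a counterexample with the fewest nodes, and then with the fewest edges in $F$. It has a hidden node, since otherwise $X$ is invertible. Hence $p\ge4$.

For generic $A$ there is a stress $\Delta$ that is nonzero on every edge of $F$. Regard $F$ as a graph on the nodes that it covers. Any four rows of $X$ are independent, so $F$ has minimum degree at least four and $\Delta$ vanishes at the uncovered nodes. By Lemma V.1, choose a good edge $uv$ whose ends are not both measured if $p=4$.

Let $Z$ be a maximal hidden set such that every component of $H[Z]$ has exactly four neighbors, two of which are $u$ and $v$. Call a component *active* if it contains a node of $F$.

*Step 1: an active component has a one-dimensional space of loads.*

Let $U$ be active, with $S=N(U)=\{u,v,a,b\}$. The choice of $uv$ gives $U\cup S\ne V$. Consider the network on $U\cup S$ with measured set $S$, whose edges are those of $H$ meeting $U$ and all six pairs in $S$. It is smaller and 4-anchored. Its stresses are the matrices annihilating $\binom RI$. Because $X_S$ has independent rows, the same equation describes the matrices supported on $U\cup S$ that annihilate $X$. By minimality:

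$(*)$ No nonzero symmetric matrix supported on a planar subgraph of this smaller network annihilates $X$.

Let $K$ be a nonempty union of components of $F[U]$. We claim that some component of $F-N_F(K)$ outside $K$ has four neighbors.

Suppose that each such component $K'$ has a neighbor set $J$ with $|J|\le3$. Then $\Delta^{K'}X$ vanishes outside $J$, and its block $Q$ on $J$ makes $X_J^TQ$ symmetric. Since $X_J$ has a right inverse, $Q=\theta X_J$ for a symmetric $\theta$. Replace every $\Delta^{K'}$ by the corresponding $\theta$. The result is nonzero, annihilates $X$, and is supported on $K\cup N_F(K)$. Its graph is planar, since replacing a connected set having at most three neighbors by a clique on them preserves planarity. This contradicts $(*)$.

Applied to single components, the claim shows that every component of $F[U]$ is adjacent to all of $S$. Applied to their union, it gives a component $K'$ of $F-S$ outside $U$ that is adjacent to all of $S$. As $F$ has no $K_{3,3}$ minor, $F[U]$ is connected.

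Fix a plane embedding of $F$, and contract $F[U]$ to a node $k_U$. Contracting $K'$ too produces $K_{2,4}$, each face of which contains exactly two nodes of $S$. Since $uv\in F$, we can label $a,b$ so that the cyclic order at $k_U$ is $u,v,b,a$. It follows that $ub,va\notin F$. Moreover, $K'$ can be replaced by the cycle $uvba$ and either one of the diagonals $ub$, $va$ without losing planarity.

If an element of $\Sigma_U$ has a load that vanishes on $ub$ or on $va$, subtracting that load gives a matrix to which $(*)$ applies. The element is therefore zero. As $\Delta^U\neq0$, the space $\Sigma_U$ has dimension one. The load $\lambda_U$ of a generator is nonzero on both $ub$ and $va$.

*Step 2: there are at most two common neighbors.*

Form $F^+$ from $F$ by contracting $F[U]$ to $k_U$ and adding $ua,ab,bv$, for each active $U$. The new edges join consecutive neighbors of $k_U$, so $F^+$ is planar.

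Suppose that $u,v$ have three common neighbors in $F^+$. For one of them, say $x$, the triangle $uvx$ separates the other two. If $x$ is an original node, put $J=\{u,v,x\}$. If $x=k_U$, put $J=\{u,v\}$. This set still separates the other two, because a path through $k_U$ can use $ab$ instead.

The two separated nodes give distinct components of $F-J$. Each is adjacent to both $u$ and $v$, since an added edge can be replaced by a path through the corresponding $F[U]$. Thus $uv$ is bad, a contradiction.

Consequently $u,v$ have at most two common neighbors in $F^+$. Also, no diagonal of an active component lies in $F^+$. For instance, if $ub$ had been added for another component $U'$, then $b,k_U,k_{U'}$ would be three common neighbors.

*Step 3: replacing active components by triangles.*

Take $u$, $v$ and their common neighbors in $F^+$, with each $k_U$ represented by a node of $U$. These are at most four nodes, so they have disjoint paths to $\mathcal C$ in $H$. Treat the active components in turn.

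The path that starts in $U$ leaves through $a$ or $b$ and cannot return. At most one other path visits $U$. Such a path starts at $u$ or $v$ and leaves through the other node of $\{a,b\}$. Replace $U$ as follows.

- If that other path starts at $u$, insert the triangle $uab$ and mark $b$. Join $u$ to the path segment leaving $a$, and keep the segment leaving $b$.
- If it starts at $v$, symmetrically insert $vab$ and mark $a$.
- If there is no other path, mark the exit node and keep the segment leaving it. Insert $uab$ if the exit is $b$, and $vab$ if it is $a$.

Making these replacements in $H$ and $F$ gives $H^\triangle$ and $F^\triangle$. In $H^\triangle$ we have disjoint paths from $u$, $v$, the marked nodes and the original nodes that are common neighbors in $F^+$. These include every common neighbor of $u,v$ in $F^\triangle$.

The marked nodes are distinct. By Step 2, the diagonal contained in each inserted triangle therefore belongs neither to $F$ nor to another inserted triangle.

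*Step 4: $F^\triangle$ is free in $H^\triangle$.*

Contract $uv$ in $H^\triangle$, and replace each inactive component of $Z$ by a triangle on its three neighbors. Call the result $H'$.

The network $H'$ is 4-anchored. Otherwise take a connected hidden set with at most three neighbors, undo the contraction, and add the adjacent components of $Z$. This gives a connected hidden set of $H$. It must have four neighbors, which is possible only if they include $u$ and $v$. This contradicts the maximality of $Z$.

The graph $F^\triangle/uv$ is a subgraph of the planar graph $F^+/uv$. By minimality it is free in $H'$. It does not meet the inactive components, whose rows of $X$ are generically nonzero. Lemma IV.3 therefore shows that it is free in $H^\triangle/uv$. Step 3 and Lemma IV.4 now show that $F^\triangle$ is free in $H^\triangle$.

*Step 5: return to $H$.*

Fix generic entries of $A$ in the rows of the active components, and let $A_0$ be the block on the other nodes. For diagonal matrices $D_U$, put

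$$X'=\Big(A_0+\sum_U D_U\sigma_UD_U\Big)^{-1}C^T,\qquad
\Psi(\Delta',\tau)=\Big(\Delta'+\sum_U\tau_UD_U\lambda_UD_U\Big)X'.$$

The sums run over the active components, and $\Delta'\in\mathbb S(F)$ is supported on the other nodes.

Set to zero the entry of $D_U$ at the node omitted from its triangle, and choose everything else generically. The inverted matrix is then generic for $H^\triangle$, and the bracket in $\Psi$ lies in $\mathbb S(F^\triangle)$. Its entry on the diagonal chosen for $U$ is a nonzero multiple of $\tau_U$. By Step 4, $\Psi$ is injective at this point.

Thus $\Psi$ is injective for generic $A_0$ and $D_U$. For such values each $X'_{N(U)}$ has independent rows, since this holds when all $D_U=I$. By Lemma IV.3, $F$ is free in $H$, a contradiction. ∎

## VI. Necessary and sufficient conditions

We now remove the anchoring assumption. Let $Z$ be a hidden set such that each component of $H[Z]$ has at most three neighbors. Form $H^*$ by replacing every component by a clique on its neighbors.

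If $H^*$ has a connected hidden set with at most three neighbors, add that set to $Z$. Together with the adjacent components it forms a new component with at most three neighbors. Starting from $Z=\emptyset$, we thus reach a set $Z$ for which $H^*$ is 4-anchored. Fix any such $Z$.

We call $H^*$ the *core*, and the components of $H[Z]$ the *pockets*. The *sides* of a pocket $U$ are the pairs of nodes in $N(U)$. For a set $B$ of sides, let $H_U(B)$ be the network on $U\cup N(U)$ with measured set $N(U)$. Its edges are those of $H$ meeting $U$ and the sides not in $B$.

**Definition 2.** An *allocation* assigns to each pocket $U$ a set $B_U$ of its sides such that

1. the sets $B_U$ are pairwise disjoint and contain no edge of $H$;
2. each network $H_U(B_U)$ satisfies the count (2).

The path condition of [1] gives one more reduction. Start with all edges of the core. Whenever a node and its remaining neighbors form a linked set in $H^*$, discard the remaining edges at that node. The edges left at the end form the *residual graph*.

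**Theorem VI.1.** Under the standing assumptions, a planar reciprocal network is generically identifiable from $\mathcal C$ if and only if it has an allocation. For an arbitrary graph, an allocation is necessary, and it is sufficient whenever the residual graph is planar.

**Proof.** Take $A$ generic and $F=E$. By Lemma IV.3, eliminating the pockets gives a generic matrix for the core. In particular, each $X_{N(U)}$ has independent rows.

Let $\Lambda_U$ map an element of $\Sigma_U$ to the entries of its load on the sides of $U$. In $H_U(B)$, all nodes that remain after eliminating $U$ are measured. By Lemma IV.3, its edge set is therefore free exactly when the rows $B$ of $\Lambda_U$ have full column rank. Theorem IV.1 gives

$$H_U(B)\text{ satisfies (2)}\iff\text{the rows }B\text{ of }\Lambda_U\text{ have full column rank.}\tag{3}$$

Define a map $\Lambda$ on $\bigoplus_U\Sigma_U$ by adding all loads and retaining the entries on the sides that are not edges of $H$. We show that $\Lambda$ is generically injective exactly when an allocation exists.

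If $\Lambda$ is injective, expand a nonzero maximal minor along the column blocks. A nonzero term gives disjoint sets $B_U$ with nonsingular blocks. By (3), they form an allocation.

Conversely, shrink the sets of an allocation until those blocks are square and nonsingular. The scalings of Lemma IV.3 multiply row $s$ of block $U$ by a factor $\theta_{U,s}$, and these factors can be chosen independently. In the minor on $\bigcup B_U$, the coefficient of $\prod_U\prod_{s\in B_U}\theta_{U,s}$ is, up to sign, the product of the block determinants. This minor is therefore generically nonzero.

Now suppose that $\Lambda$ has a nonzero kernel element. Its total load is supported on the diagonal and on edges of $H$, where it can be cancelled. This gives a nonzero stress, which proves necessity.

For sufficiency, suppose that the residual graph is planar. Row $i$ of a stress of the core is a linear relation among the rows of $X$ at $i$ and its neighbors. By Lemma IV.2, the stress vanishes successively on all discarded edges. By Theorem V.1, it is zero.

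Lemma IV.3 now shows that every stress $\Delta$ of $H$ satisfies

$$\Delta-\sum_U\Delta^U=-\sum_U\lambda(\Delta^U).\tag{4}$$

Hence $(\Delta^U)_U\in\ker\Lambda$. If an allocation exists, all $\Delta^U$ vanish, and (4) gives $\Delta=0$.

Finally, the core of a planar graph is planar, and so is its residual graph. ∎

Equation (4) also locates the ambiguity of a network that is not identifiable.

**Corollary VI.1.** In a planar network, the module on any edge that neither meets a pocket nor is a side of a pocket is generically identifiable.

**Proof.** By (4), every stress vanishes on that edge. ∎

**Corollary VI.2.** A planar triangulation with $L\ge4$ is generically identifiable if and only if it is 4-anchored.

**Proof.** Sufficiency is Theorem V.1. Let $U$ be a connected hidden set with at most three neighbors. If $U\cup N(U)\ne V$, then $N(U)$ is a separating triangle, and $\beta(N(U))\ge4$ violates (2). Otherwise $p\le3$, and $\beta(V)=3L-6>2L-3$ violates (2). ∎

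**Comment.** Freeness is preserved by $A\mapsto DAD$ for invertible diagonal $D$, and such a scaling brings a generic diagonal to one. All our sufficient conditions therefore also hold for symmetric $G$ with known zero diagonal, as in the model of [1].

Consider Example 3 again. An octahedral piece is 3-anchored, and direct inspection gives $\beta(S)\le2|S|-3$ for $|S|\ge2$. Equality holds on all six nodes, so adding any side violates (2). Each piece thus needs all three of its sides. The two pieces both need $ab$, so no allocation exists.

## VII. Algorithmic complexity

**Theorem VII.1.** The existence of an allocation, and hence the generic identifiability of a planar reciprocal network, can be decided in deterministic polynomial time.

**Proof.** The pockets are found by repeated maximum flow computations.

To test (2) for $H_U(B)$, apply the reductions in part A of the Appendix. They either find a violation or preserve the count. Conversely, the count for the reduced network implies the original count, by Lemma IV.4 and Theorem IV.1.

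It remains to test $2|S|-\beta(S)\ge3$ for $|S|\ge2$ in a 3-anchored network. In the notation of the Appendix, comparing the cycle spaces of $\hat H$ and $\hat H-S$ gives

$$\beta(S)=\sum_{i\in S}(\deg_{\hat H}i-1)-\operatorname{rk}(\text{edges meeting }S).$$

Thus $2|S|-\beta(S)$ is submodular. It can be minimized in polynomial time over the sets containing any given pair [16].

Each pocket has at most eight sets $B$ to test. If none passes, there is no allocation. Otherwise, by (3), the minimal sets that pass are the bases of a matroid. Choosing disjoint bases that avoid $E$ is a matroid intersection problem, which is polynomial [17]. ∎

**Theorem VII.2.** Finding a smallest set of measured nodes that gives generic identifiability is polynomial for planar triangulations and NP-hard for planar networks.

**Proof.** Nagamochi, Ishii and Ito [18] compute in polynomial time a smallest set to which every other node has $k$ paths sharing only that node. With $k=4$, Corollary VI.2 gives the first claim.

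Vertex cover is NP-hard on 3-connected cubic planar graphs [19]. Let $\Theta$ be the dual triangulation of such a graph. Place an octahedral piece in each face of $\Theta$, delete the edges of $\Theta$, and attach a leaf to each node of $\Theta$. By (2), all leaves must be measured.

Given this, the inner triangles with no measured node can be taken as the pockets. Indeed, a hidden node of $\Theta$ reaches its own leaf and, through three different faces, the leaves of three neighbors. A hidden inner node in a piece with a measured inner node reaches that node and the three corner leaves. In both cases the four paths share only their start, so the core is 4-anchored.

Every pocket needs all its sides. An allocation therefore exists exactly when the faces containing a measured inner node form a vertex cover of the original graph. The optimum is $|V(\Theta)|$ plus the vertex cover number. ∎

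## VIII. Conclusions

We have characterized generic identifiability for fully excited planar reciprocal networks with known topology, unknown node and link dynamics, and an arbitrary set of measured nodes. All ambiguity originates in hidden sets with at most three neighbors. These sets interact through their sides, and a polynomial-time allocation test decides whether they can be told apart.

Two questions remain. When there is no allocation, we have not determined which individual modules in the pockets or on their sides are identifiable. When the residual graph is not planar, we have only proved necessity. A full extension allowing known links would have to describe generic rigidity in every dimension, since that is the case in which $H$ is complete.

## Appendix: sufficiency in Theorem IV.1

We construct a network without stress by first choosing its currents generically, and then finding resistances that produce them. The rank computation follows Lovász and Yemini [20]; for its extension to general matroids see [21]. The tangent space argument in part D is in the spirit of [22].

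### A. Reductions

Assume (2) and $p\le3$, and use induction on $L$. If $V=\mathcal C$, there is nothing to prove. The count for single nodes shows that the network is 2-anchored, so all pairs are linked.

Suppose that a connected hidden set $U$ has two neighbors. The count for $U\cup N(U)$ shows that this set induces a tree. Hidden nodes have degree at least two, so the tree is a path with ends $N(U)$. Contract one of its edges, thereby suppressing a hidden node of degree two. This preserves $\ell$ and $\beta$ on sets of remaining nodes, so induction and Lemma IV.4 apply.

We may now assume that the network is 3-anchored. Then $p=3$, and every measured node has a hidden neighbor. If a measured node has degree one, contract its edge and conclude in the same way.

Otherwise, form $\hat H$ by adding a node $o$ adjacent to $\mathcal C$. This graph is 3-connected. A separator of size at most two avoiding $o$ would cut off a hidden set. One containing $o$ would leave a component with at most one measured node, which anchoring forces to be a measured node of degree one.

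Let $\hat\beta(S)$ count the edges of $\hat H$ within $S$ and all components of $\hat H-S$. The count now reads $\beta(S)\le2|S|-3$ for $|S|\ge2$. It follows that

$$\hat\beta(S)\le2|S|-2\qquad(|S|\ge2).\tag{5}$$

Indeed, $\hat\beta(S)=\beta(S)+1$ if $o\notin S$, and $\hat\beta(S)\le\beta(S-o)+3$ if $o\in S$. For $|S|=2$, use 3-connectivity.

Orient the edge set $\hat E$ of $\hat H$. Let $m=|\hat E|$, and let $n=L+1$. The space $W\subseteq\mathbb C^{\hat E}$ of circulations has dimension $\mu=m-n+1$, and $W^\perp$ is the space of gradients. Write $\operatorname{rk}(Y)=\dim W|_Y$, let $\chi_Y$ be the indicator of $Y$, and let $\bar Y=\hat E\setminus Y$. Products of vectors are coordinatewise, and a product of spaces is the span of such products.

We use four published results.

- **(a)** [23], [20]. For subspaces $U_e$ of dimension at least two and a generic hyperplane $\Pi$, the dimension of $\sum_e(U_e\cap\Pi)$ is the minimum of $\sum_i(\dim\sum_{e\in Y_i}U_e-1)$ over all partitions $\{Y_i\}$ of the index set.
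- **(b)** [17]. The convex hull of the common bases of two matroids is the intersection of their base polytopes.
- **(c)** [24, Lemma 2.10 and Theorem 3.3]. For subspaces $P,Q\subseteq\mathbb C^m$, the support of $PQ$ has a partition $\{Y_i\}$ such that $\chi_{Y_i}PQ\subseteq PQ$ and $\dim(PQ)|_{Y_i}\ge\dim P|_{Y_i}+\dim Q|_{Y_i}-1$.
- **(d)** [25]. In a simple 3-connected graph, $\operatorname{rk}(Y)+\operatorname{rk}(\bar Y)\ge\mu+2$ whenever $|Y|,|\bar Y|\ge2$.

### B. A partition inequality

We show that every partition of $\hat E$ into $j\ge2$ parts satisfies

$$\sum_i(2\operatorname{rk}(Y_i)-1)\ge2\mu.\tag{6}$$

Let $\Phi(Y)$ be the algebra of node functions whose gradient is supported in $Y$, and put $\gamma(Y)=\dim\Phi(Y)-1$. Since $\operatorname{rk}(Y)=|Y|-\gamma(Y)$, inequality (6) is equivalent to

$$j+2\sum_i\gamma(Y_i)\le2n-2.$$

Take a partition maximizing the left side. We may assume that $\Phi(Y_i\cup Y_l)=\Phi(Y_i)+\Phi(Y_l)$ for all $i\ne l$. Otherwise, for $j\ge3$, merging two parts would increase the left side. For $j=2$, we would have $\gamma(Y_1)+\gamma(Y_2)\le n-2$, which is the claim.

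The product of $\Phi(Y_i)$ and $\Phi(Y_l)$ lies in $\Phi(Y_i\cup Y_l)$. Hence $\Phi=\sum_i\Phi(Y_i)$ is an algebra, of dimension $d=1+\sum_i\gamma(Y_i)$. It consists of the functions that are constant on the cells of a partition of the nodes into $d$ cells.

For a cell $S$, write its indicator as $1_S=\sum_i\varphi_i$ with $\varphi_i\in\Phi(Y_i)$. Then $\nabla\varphi_i=\chi_{Y_i}\nabla1_S$, so $\varphi_i$ is constant on each component of $\hat H-S$. It is also constant on $S$. All edges from $S$ to a given component thus belong to one part, and the edges meeting $S$ belong to at most $\hat\beta(S)$ parts.

For a singleton, $\hat\beta(S)=1$. Every part shares a node with another part, so it meets a cell with at least two nodes. By (5), $j\le\sum_S(2|S|-2)=2n-2d$. This proves (6).

### C. Two generic currents

Take generic $f,g\in W$ and put $M=fW+gW$. Apply (a) in the dual of $W\times W$. Let $U_e$ be spanned by the two coordinates at $e$, and let $\Pi$ be the annihilator of $(g,-f)$. We obtain

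$$\dim M|_Y=\min_{\{Y_i\}\text{ a partition of }Y}\ \sum_i(2\operatorname{rk}(Y_i)-1).\tag{7}$$

By (6), $\dim M=2\mu-1$. Equivalently,

$$h,h'\in W,\quad fh+gh'=0\ \Longrightarrow\ (h,h')\in\mathbb C\,(g,-f).\tag{8}$$

We also claim that

$$\chi_Yfg\notin M\quad\text{for every nonempty proper }Y\subset\hat E.\tag{9}$$

By (6) and (7), $\dim M|_Y+\dim M|_{\bar Y}>\dim M$. So some vector $\rho\in M^\perp$ of minimal support $\Gamma$ has $\Gamma$ meeting both $Y$ and $\bar Y$. The minimal supports are the same for all generic $(f,g)$.

Minimality and (7) give $|Y'|\le2\operatorname{rk}(Y')-1$ for nonempty proper $Y'\subset\Gamma$. Since $\dim M|_\Gamma=|\Gamma|-1$, the minimum in (7) for $\Gamma$ is attained by the trivial partition. Hence $|\Gamma|=2\operatorname{rk}(\Gamma)$.

Let the columns of $Q$ be a basis of $W|_\Gamma$, and put

$$\pi(s)=\det[\,Q\ \ \operatorname{diag}(s)Q\,].$$

By Laplace expansion, the monomials of $\pi$ are indexed by the common bases of the row matroid of $Q$ and its dual. The preceding inequalities show that both base polytopes contain a neighborhood of $(\frac12,\dots,\frac12)$ in the hyperplane of coordinate sum $|\Gamma|/2$. By (b), $\pi$ is nonzero and is not homogeneous in the variables indexed by $Y\cap\Gamma$.

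The map $(f,g)\mapsto s=(g/f)|_\Gamma$ has a differential with image $f^{-2}M|_\Gamma$. Its image is therefore dense in an irreducible hypersurface with normal vector $\rho f^2$. The equation of this hypersurface involves every variable of $\Gamma$. The polynomial $\pi$ vanishes on the hypersurface and has degree at most one in each variable, so it is that equation.

If (9) failed generically, we would have $\sum_{e\in Y}\rho_ef_eg_e=0$. Then $\sum_{e\in Y\cap\Gamma}s_e\partial_e\pi$ would vanish on the hypersurface, and would be a constant multiple of $\pi$. This is the homogeneity just excluded, so (9) holds.

### D. Resistances

Let $W_0$ be the space of circulations vanishing on the three edges at $o$. Fix a dense Zariski open set $\mathcal O\subseteq W\times W$ on which (8), (9) and the following hold:

- $f$ and $g$ have no zero entries, and $W=\operatorname{span}(f,g)\oplus W_0$;
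- $f^2,fg,g^2$ are independent on the edges at $o$;
- no nonzero $h\in\operatorname{span}(f,g)$ has $\chi_Yh\in W$ with $|Y|,|\bar Y|\ge2$.

The last condition is generic because, by (d), the space $\{h\in W:\chi_Yh\in W\}$ has codimension at least two.

The triples $(f,g,\rho)$ with $(f,g)\in\mathcal O$ and $\rho\in M^\perp$ form an irreducible variety of dimension $m+1$. Choose a generic triple. By (9) for singletons, $\rho$ has no zero entries. Put

$$K=\{h\in W:\rho h\in W^\perp\},\qquad k=\dim K.$$

Clearly $f,g\in K$. We prove that $k=2$.

The fiber over $\rho$ is open in $K\times K$. The possible vectors $\rho$ therefore form a variety of codimension $2k-1$, on which $\dim K$ is constant near our generic point. Along a curve in this variety, extend $h\in K$ smoothly and differentiate $\langle\rho h,h'\rangle=0$ for fixed $h'\in K$. This gives $\langle\dot\rho,hh'\rangle=0$. Hence $\dim KK\le2k-1$, and (8) yields

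$$KK=fK+gK\subseteq M.$$

Suppose that $k\ge3$, and let $K_0=K\cap W_0$, of dimension $k-2$. On the edges at $o$, the space $KK$ has dimension three and $KK_0$ vanishes. Thus $\dim KK_0\le2k-4$.

Apply (c) to $KK_0$, and write $k_i=\dim K|_{Y_i}$ and $k_i^0=\dim K_0|_{Y_i}$. If $k_i=k_i^0$, then $\chi_{Y_i}fg\in KK_0\subseteq M$, contrary to (9). Therefore

$$2k-4\ \ge\ \sum_i(k_i+k_i^0-1)\ \ge\ 2\sum_ik_i^0\ \ge\ 2k-4.$$

Equality holds throughout. So $k_i=k_i^0+1$, and $K_0$ is the direct sum of its restrictions to the sets $Y_i$.

Consequently some nonzero $h\in\operatorname{span}(f,g)$ agrees on $Y_1$ with an element of $K_0$, and $\chi_{Y_1}h\in W$. The set $Y_1$ supports a nonzero circulation, and its complement contains the edges at $o$. Both have at least three edges, which contradicts the choice of $\mathcal O$. Hence $K=\operatorname{span}(f,g)$.

### E. A network without stress

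Let $A$ be the Laplacian of $H$ with conductances $1/\rho_e$, with one added to the diagonal at a measured node $c$.

This matrix is invertible. If $A\xi=0$, summing the rows gives $\xi_c=0$. The vector $h=\nabla\xi/\rho$ on $E$, extended by zero, then lies in $W_0$. The vector $\rho h$ is orthogonal to $W_0$ because it is a gradient on $H$. It is orthogonal to $f,g$ because these lie in $K$. Hence $h\in K\cap W_0=0$, and $\xi=0$.

Let $\xi,\eta$ be potentials with gradients $\rho f,\rho g$, restricted to $V$. The vectors $A\mathbf 1,A\xi,A\eta$ vanish at the hidden nodes. So $\mathbf 1,\xi,\eta$ lie in the column space of $X$, and every stress $\Delta$ annihilates them.

Since $\Delta\mathbf 1=0$, the matrix $\Delta$ is a Laplacian with conductances $t_e/\rho_e$. Put $t_e=0$ on the edges at $o$. The equations $\Delta\xi=\Delta\eta=0$ say that $tf,tg\in W$. Applying (8) to $(tg,-tf)$ shows that $t$ is constant, and hence zero. Thus $E$ is free. ∎
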